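\documentclass[12pt, a4paper]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\begin{center}
  {\LARGE\bfseries The Label Cost of the Bayes Error:\\[4pt]
   Sharp Rates for Any Number of Classes}\\[18pt]
  {\normalsize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The Bayes error is the lowest error that any classifier can achieve on a task.
It is easy to estimate from exact soft labels, but annotators supply only
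votes, which are random draws from the soft label. To reach accuracy $\eps$
with no assumption on the task, the usual plug-in estimator takes
$O(\eps^{-4})$ votes and multilevel Monte Carlo takes
$O(\eps^{-2}\log^2(1/\eps))$.

We determine the optimal number of votes up to absolute constants. It is
$\eps^{-2}\log(1/\eps)$ when votes are requested sequentially. It is
$\eps^{-2}\log(1/\eps)\log\log(1/\eps)$ when their allocation is planned in
advance. It is $\eps^{-4}/\log(1/\eps)$ when all instances receive equally
many. For the last design we find the whole trade-off: with $n$ instances and
$m$ votes on each, the minimax error has order
$n^{-1/2}+m^{-1}+(m\log 2n)^{-1/2}$. None of the constants depends on the
number of classes.

The upper bounds come from two new estimators. The \textbf{lazy-leader
estimator} follows one candidate for the most likely class and rarely replaces
it. The \textbf{signed-search estimator} uses polynomial tests to reduce the
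bias below the noise level of the votes. The lower bounds already hold for two
classes. They show that no annotation strategy attains the parametric rate.

\medskip
\noindent\textbf{Keywords:} Bayes error, soft labels, minimax estimation,
sequential annotation, nested expectation, polynomial approximation.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

\subsection{A Motivating Example}

Suppose that progress on an image benchmark has stalled at 4\% error. Its
curator wants to know whether better models are possible or whether the
remaining images are ambiguous. The relevant number is the Bayes error, and she
has a fixed annotation budget with which to estimate it.

She can send every image to the same number of annotators. This is roughly how
CIFAR-10H was built, with about fifty votes per image \citep{peterson2019}. She
can instead decide beforehand that most images get a few votes and some get
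very many. Or she can watch the votes arrive and choose where to buy the next
one. We determine the accuracy that each choice can guarantee.

\subsection{Soft Labels and Votes}

The \textit{soft label} of an instance $x$ is the vector $p(x)$ of class
probabilities $p_k(x)=P(Y=k\mid x)$. The Bayes error is
\begin{equation}
  R = 1-\E\bigl[\max_k p_k(X)\bigr].
  \label{eq:bayes}
\end{equation}
Given $n$ exact soft labels, a sample average estimates $R$ to within
$O(n^{-1/2})$, however complicated the instances are \citep{ishida2023}.

A \textit{vote} is one class drawn from $p(x)$. The \textit{plug-in estimator}
substitutes the frequencies of $m$ votes for $p(x)$ in
equation~\eqref{eq:bayes}. When two likely classes are tied, this produces a
bias of order $m^{-1/2}$, which averaging over instances does not reduce.

\subsection{The Core Problem}

How many votes are necessary and sufficient to estimate $R$ to within $\eps$,
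if nothing is assumed about the soft labels? In particular, can $O(\eps^{-2})$
votes replace $O(\eps^{-2})$ exact soft labels? Does it help to choose votes
sequentially? Does the cost grow with the number of classes?

Table~\ref{tab:rates} answers these questions. The parametric cost is
unattainable, sequential choice strictly helps, and the number of classes
affects the cost by at most a constant factor.

\begin{table}[ht]
\centering
\caption{Votes needed for accuracy $\eps$. The optimal costs hold uniformly
over the number of classes.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Design & Existing general method & Optimal cost \\
\midrule
Equal & plug-in, $O(\eps^{-4})$
  & $\Theta\bigl(\eps^{-4}/\log\frac1\eps\bigr)$ \\[3pt]
Planned & multilevel, $O\bigl(\eps^{-2}\log^2\frac1\eps\bigr)$
  & $\Theta\bigl(\eps^{-2}\log\frac1\eps\,\log\log\frac1\eps\bigr)$ \\[3pt]
Sequential & multilevel, $O\bigl(\eps^{-2}\log^2\frac1\eps\bigr)$
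  & $\Theta\bigl(\eps^{-2}\log\frac1\eps\bigr)$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relationship to Existing Work}

\citet{ishida2023} proposed estimating the binary Bayes error from soft labels
and analysed the plug-in estimator. \citet{jeong2023} treated multiclass soft
labels. \citet{ushio2026} bounded the binary plug-in bias by
$\sqrt{\pi/(2m)}$ in general, and by $O(1/m)$ when the soft labels stay away
from $1/2$. These are guarantees for particular estimators and leave the
optimal rate open.

Equation~\eqref{eq:bayes} is also a nested expectation. Multilevel Monte Carlo
\citep{giles2008} applies to it directly and costs
$O(\eps^{-2}\log^2(1/\eps))$ votes. \citet{giles2019} obtain $O(\eps^{-2})$ for
expected maxima of conditional means, under assumptions that make near-ties
rare. \citet{lee2021} give optimal sequential algorithms and lower bounds for a
related problem: estimating the fraction of positively biased coins when a gap
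around zero bias is promised.

For two classes and equal allocation, \citet{tian2017} and \citet{vinayak2019}
estimate the entire law of the soft label in Wasserstein distance. Their
results imply our upper bound for that case when $m$ is below roughly
$n^{2/9}$. The logarithmic gain over the plug-in rate is familiar from the
estimation of non-smooth functionals \citep{lepski1999, cai2011, jiao2018}, and
our lower bound for equal allocation is an application of their moment-matching
method.

Our results go beyond this work in three respects. First, we improve on
multilevel Monte Carlo without excluding ties. Second, we prove matching lower
bounds against all planned and all sequential strategies. To our knowledge,
nothing stronger than $\Omega(\eps^{-2})$ was known for either. Third, all our
rates are uniform in the number of classes, although any number of classes may
be tied at once.

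\subsection{Contributions and Outline}

We contribute an estimator that is optimal for the planned and sequential
designs, a second estimator that is optimal for the equal design, and the lower
bounds that certify both.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:rates} states
the rates. Sections~\ref{sec:lazy} and~\ref{sec:signed} define the estimators,
and Section~\ref{sec:lower} gives the lower bounds.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} interpret the results.
The appendices contain the proofs of the propositions.

\section{Background}
\label{sec:background}

\subsection{The Vote Model}

There are $K\ge2$ classes. Each instance has a soft label
$p=(p_1,\dots,p_K)$, drawn independently from an unknown and arbitrary law $G$
on the probability simplex. Given $p$, the votes on that instance are
independent draws from $p$. We write
\[
  a=a(p)=\max_k p_k, \qquad R(G)=1-\E_G[a].
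\]
Procedures observe only votes and may be randomised.
Remark~\ref{rem:features} shows that observing the instances too would not
change the rates.

Throughout, $C$ and $c$ are positive absolute constants that may change between
occurrences. Numbered constants are absolute and fixed. We write $A\asymp B$
when $cB\le A\le CB$.

\subsection{Annotation Designs}

\begin{definition}[Designs and minimax errors]
The \emph{equal} design takes $m$ votes on each of $n$ instances. A
\emph{planned} design chooses the number of votes on every instance before
seeing any vote, with a total of at most $N$. A \emph{sequential} design
requests at most $N$ votes one at a time, each on an old or new instance chosen
in view of all earlier votes.

The minimax errors $\eps_{\mathrm{eq}}(n,m,K)$, $\eps_{\mathrm{pl}}(N,K)$ and
$\eps_{\mathrm{seq}}(N,K)$ are the infima of those $\eps$ for which some
procedure of the given design satisfies
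$\Prob_G(|\hat R-R(G)|>\eps)\le1/3$ for every $G$.
\end{definition}

\subsection{Facts from Approximation Theory}

We use three classical facts. For the first two see \citet{devore1993}. The
third is the dual form of Bernstein's theorem on approximating the absolute
value \citep{lepski1999, cai2011}.

\begin{itemize}
  \item[(F1)] A $2\pi$-periodic function with Lipschitz constant $A$ is
    uniformly within $CA/d$ of a trigonometric polynomial of degree at most
    $d$. The polynomial can be taken even if the function is even.
  \item[(F2)] A trigonometric polynomial $\psi$ of degree $d$ with
    $|\psi|\le1$ on $\mathbb R$ satisfies $|\psi(z)|\le e^{d|\Imag z|}$ on
    $\mathbb C$.
  \item[(F3)] For every $D\ge1$ there are two probability measures on $[-1,1]$
    whose first $D$ moments agree and whose values of $\E|\theta|$ differ by at
    least $c/D$.
\end{itemize}

\section{The Minimax Rates}
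\label{sec:rates}

\subsection{The Main Result}

\begin{theorem}[Sharp rates for the three designs]
\label{thm:main}
For all $K\ge2$, $N\ge16$ and $n,m\ge1$,
\begin{align}
  \eps_{\mathrm{seq}}(N,K) &\asymp \sqrt{\frac{\log N}{N}},
    \label{eq:seq}\\
  \eps_{\mathrm{pl}}(N,K) &\asymp \sqrt{\frac{\log N\,\log\log N}{N}},
    \label{eq:pl}\\
  \eps_{\mathrm{eq}}(n,m,K) &\asymp
    \frac1{\sqrt n}+\frac1m+\frac1{\sqrt{m\log 2n}}.
    \label{eq:eq}
\end{align}
\end{theorem}

The upper bounds are derived in Sections~\ref{sec:lazy} and~\ref{sec:signed},
and the lower bounds in Section~\ref{sec:lower}. Inverting the rates gives
Table~\ref{tab:rates}. For the equal design, accuracy $\eps$ requires
$n\ge c\eps^{-2}$ and $m\ge c\eps^{-2}/\log 2n$, so the order of $nm$ is
smallest at $n\asymp\eps^{-2}$.

\subsection{Why Ties are the Obstacle}

This subsection gives intuition and is not used in the proofs.

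Let $\hat a_m$ be the largest frequency among $m$ votes. Multilevel Monte Carlo
writes $\E[a]$ as a telescoping sum of the corrections
$\E[\hat a_{2m}-\hat a_m]$, over about $L=\log(1/\eps)$ scales. A correction
costs $O(m)$ votes and has variance $O(1/m)$. If two classes are tied, the
empirical winner keeps changing and the variance has this order at every scale.
The method then loses one factor $L$ by dividing its budget among the scales,
and another by adding their variances.

The second loss can be avoided. At a tie, either class gives the right value of
$a$, so nothing is gained by switching between them. An estimator that keeps
its current class until that class is clearly beaten makes a non-zero
correction at only a few scales. The first loss cannot be avoided, because a
small population of near-ties may lie among the exact ties at any scale.

\section{The Lazy-Leader Estimator}
\label{sec:lazy}

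\subsection{Definition}

Fix an integer $L\ge2$. Put $\delta_l=4^{-l}$ and $\varphi(x)=x^{3/4}$. Let $h$
be the least non-negative integer with $2^h\ge C_0\log L$, for a sufficiently
large constant $C_0$.

For $1\le l\le L$ and $0\le i\le h$, \textit{batch} $(l,i)$ consists of
$2^i16^{l+1}$ fresh votes on the instance. Let $\hat p$ be its vector of
frequencies and $\hat a=\max_k\hat p_k$. Its \textit{shortlist} is the
non-empty set
\[
  \{k:\ \varphi(\hat a)-\varphi(\hat p_k)\le\delta_l\}.
\]
The batch is \textit{decisive} if $i=h$ or $\hat a+\delta_l\le1/L$.

\begin{definition}[Lazy-leader estimator]
On one instance, order the classes uniformly at random. At level $0$, set the
leader to $k_0=1$ and let $D_0$ indicate that one vote equals $k_0$. At level
$l\ge1$, read the batches $(l,0),(l,1),\dots$ and apply these rules to each.
\begin{enumerate}
  \item If $k_{l-1}$ is on the shortlist, set $k_l=k_{l-1}$ and stop reading.
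  \item Otherwise, if the batch is decisive, let $k_l$ be the first class of
    the shortlist in the random order and stop reading.
\end{enumerate}
Then take $16^l$ fresh votes, and let $D_l$ be the frequency of $k_l$ minus the
frequency of $k_{l-1}$.

For each $l=0,\dots,L$, run levels $0,\dots,l$ on $16^{L-l}$ new instances and
let $\bar D_l$ be the average of their values $D_l$. The estimator is
\[
  \hat R=1-\sum_{l=0}^L\bar D_l.
\]
This is the \emph{sequential version}. The \emph{planned version} reads only
batch $(l,h)$ at level $l$ and is otherwise the same.
\end{definition}

The telescoping sum is that of \citet{giles2008}. Sharing randomness across
rounds so that a leader seldom changes is an idea from online learning
\citep{kalai2005}. The test is asymmetric in the manner of \citet{wald1947}: a
good leader is confirmed quickly, while a replacement needs strong evidence.

\subsection{Properties}

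\begin{proposition}[Accuracy and cost]
\label{prop:lazy}
For every $K$ and $G$, both versions satisfy
$\E(\hat R-R(G))^2\le C\,16^{-L}$. The sequential version uses at most
$CL\,16^L$ votes in expectation. The planned version has an allocation fixed in
advance, of at most $C(L\log L)\,16^L$ votes.
The proof is in Appendix~\ref{app:lazy}.
\end{proposition}

Stop the sequential version if it would exceed six times its bound on expected
cost. By Markov's inequality, applied to the cost and to the squared error, it
finishes with error at most $C4^{-L}$ with probability at least $2/3$. The
planned version has the same guarantee. Taking the largest $L$ that fits the
budget $N$ gives the upper bounds in \eqref{eq:seq} and~\eqref{eq:pl}. If no
$L\ge2$ fits, then $N$ is bounded and those bounds are trivial.

\begin{remark}[Why the number of classes disappears]
Only $O(1/a)$ classes can be close to the top. The random order therefore
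limits the expected number of changes of leader to $O(\log(2/a))$. Because
classes are compared on the scale $x^{3/4}$, each change adds only
$O(\sqrt a)$ to the normalised variance. The product $\sqrt a\log(2/a)$ is
bounded.
\end{remark}

\section{The Signed-Search Estimator}
\label{sec:signed}

\subsection{A Signed Threshold Test}

In the equal design, $m$ votes cannot in general locate $a$ more finely than
$m^{-1/2}$. However, only the \textit{expectation} of our statistic needs to be
close to $a$, since its variance will be divided by $n$. We therefore describe
an ideal search that uses sharper tests than the votes permit, and reproduce
its expectation with weights that may be negative.

A \textit{block of size} $\lambda$ consists of a $\mathrm{Poisson}(\lambda)$
number of votes together with $\lceil C_1\lambda\rceil$ further votes, for a
sufficiently large constant $C_1$.

\begin{proposition}[Signed threshold test]
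\label{prop:test}
Let $\lambda\ge1$ and $1/\lambda\le\Delta\le b$. There is a real-valued
statistic $V=V_{\lambda,b,\Delta}$ of a block of size $\lambda$ such that, for
every $p$,
\[
  0\le\E V\le1,
  \qquad
  \E V^2\le\exp\Bigl(C+\frac{C}{\lambda\Delta^2}\Bigr).
\]
Moreover, $\E V\le1/3$ if $a\le b$, and $\E V\ge2/3$ if $a\ge b+\Delta$.
The proof is in Appendix~\ref{app:test}.
\end{proposition}

The construction tests one class and then amplifies with a low-degree
polynomial. This pattern is borrowed from quantum amplitude estimation and
amplification \citep{brassard2002}. Replacing probabilities by signed weights
is the device of quasiprobability simulation \citep{pashayan2015}. Our proofs
use no quantum results.

\subsection{Definition}

Let $1\le\Lambda\le c_0m$, where $c_0$ and the constant $c_1$ below are fixed
in Appendix~\ref{app:search}. Put
\[
  \lambda_0=c_1m,\qquad \Delta_0=(\lambda_0\Lambda)^{-1/2},\qquad
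  \lambda_j=(2/3)^j\lambda_0,\qquad \Delta_j=(3/2)^j\Delta_0 .
\]
Let $\nu_j=18j+1$, and let $J\ge0$ be least with $\Delta_J\ge\Lambda\Delta_0$.
Let $\hat a$ be the largest frequency among $\lfloor m/2\rfloor$ pilot votes.

The \textit{ideal search} starts from the interval $[u,u+3\Delta_J]$ with
$u=\max(0,\hat a-\Delta_J)$. At stage $j=J,\dots,0$ the current interval has
the form $[u,u+3\Delta_j]$. The search tosses $\nu_j$ independent coins with
heads probability $\E V_{\lambda_j,\,u+\Delta_j,\,\Delta_j}$. It discards the
left third of the interval if most coins show heads, and the right third
otherwise. Its output is the left endpoint of the final interval.

\begin{definition}[Signed-search estimator]
Given $\hat a$, view the ideal search as a binary tree with one coin per node.
Give each depth its own independent block, of size $\lambda_j$ if that depth
belongs to stage $j$. At each node, compute its statistic $V$ from that block,
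and label the heads edge $V$ and the tails edge $1-V$. The \emph{weight} of a
leaf is the product of the labels on its path. Set
\[
  T'=\sum_{\text{leaves}}\text{weight}\times\text{output}.
\]
Let $T=T'$ if the blocks need at most $m/2$ votes in total, and $T=\hat a$
otherwise. The estimator $\hat R$ is one minus the average of $T$ over the $n$
instances.
\end{definition}

\subsection{Properties}

\begin{proposition}[Trading variance for bias]
\label{prop:search}
The statistic $T$ uses at most $m$ votes. For every $K$ and $p$,
\[
  |\E T-a|\le\frac{C}{\sqrt{m\Lambda}},
  \qquad
  \E(T-a)^2\le\frac{e^{C\Lambda}}{m}.
\]
The proof is in Appendix~\ref{app:search}.
\end{proposition}

Take $\Lambda=\min(c_0m,\,c\log n)$, with $c$ small enough that
$e^{C\Lambda}\le\sqrt n$. Since $\E T^2\le2+2\E(T-a)^2$,
\[
  \E(\hat R-R(G))^2\le\frac{C}{m\Lambda}+\frac2n+\frac{2}{m\sqrt n}.
\]
With Markov's inequality, this gives the upper bound in \eqref{eq:eq}. If this
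choice of $\Lambda$ is below $1$, then $m$ or $n$ is bounded and that bound is
trivial.

\begin{remark}[A dimension-free approximation theorem]
The expectation of a statistic of $m$ votes is a polynomial in $p$ of degree at
most $m$. Taking $\Lambda=c_0m$ shows that $\max_kp_k$ is uniformly within
$C/m$ of such a polynomial, on a simplex of any dimension. Quantum algorithms
attain the analogous precision per query up to logarithmic factors
\citep{vanapeldoorn2021}.
\end{remark}

\section{Why No Estimator Does Better}
\label{sec:lower}

\subsection{Setup}

It suffices to consider two classes, since the others can be given probability
zero. Write votes as $\pm1$ with mean $\theta$, so that $a=(1+|\theta|)/2$.

Call two laws $G_0,G_1$ of $\theta$ \textit{indistinguishable} for a design if,
for every procedure of that design, the two distributions of its observations
are within total variation distance $1/4$. Two disjoint events cannot then have
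probability at least $2/3$ under $G_0$ and $G_1$ respectively. Hence the
minimax error is at least $|R(G_0)-R(G_1)|/2$.

\subsection{Results}

\begin{proposition}[Sequential and planned designs]
\label{prop:lower_seq}
For all sufficiently large $N$, there are two laws, indistinguishable for the
sequential design, whose Bayes errors differ by at least $c\sqrt{\log N/N}$.
For the planned design the same holds with $c\sqrt{\log N\log\log N/N}$.
The proof is in Appendix~\ref{app:lower_seq}.
\end{proposition}

\begin{proposition}[Equal design]
\label{prop:lower_eq}
For all $n,m\ge1$, there are two laws, indistinguishable for the equal design,
whose Bayes errors differ by at least
$c\max\{n^{-1/2},\,m^{-1},\,(m\log2n)^{-1/2}\}$.
The proof is in Appendix~\ref{app:lower_eq}.
\end{proposition}

The minimax errors are non-increasing in $N$, so the finitely many remaining
budgets are covered by reducing $c$. This completes the proof of
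Theorem~\ref{thm:main}.

\begin{remark}[Observing the instances does not help]
\label{rem:features}
Suppose the instance space is infinite and the procedure sees the instances
that it annotates. Let $X$ be uniform on $M$ points, and draw their soft labels
independently from $G_0$ or from $G_1$. As $M\to\infty$, the annotated instances
are distinct with probability tending to one, in which case their identities
carry no information. The Bayes error converges in probability to $R(G_0)$ or
$R(G_1)$. Since $1/4<1/3$, the lower bounds persist.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{What a Soft Label is Worth}

Exact soft labels give accuracy $\eps$ from order $\eps^{-2}$ instances.
Recovering even one soft label to that accuracy takes order $\eps^{-2}$ votes.
Theorem~\ref{thm:main} shows that, for estimating the Bayes error, an exact
soft label is nevertheless worth only order $\log(1/\eps)$ well-placed votes.
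It also shows that some assumption on the distribution, such as that of
\citet{giles2019}, is necessary for any method to estimate an expected maximum
at cost $O(\eps^{-2})$.

\subsection{Choosing a Design}

\textbf{When votes are still to be collected,} most of the saving comes from
unequal allocation. Moving from the equal design to a planned one saves a
factor of nearly $\eps^{-2}$. Sequential collection saves a further factor of
order $\log\log(1/\eps)$.

\textbf{When the dataset already has $m$ votes per instance,} more instances
can be used to reduce bias as well as variance. The gain grows like
$\sqrt{\log n}$ and stops at an error of order $1/m$. Below that level the
Bayes error is not identifiable.

\subsection{Limitations}

The model assumes that votes are independent draws from the soft label. If the
annotators are systematically biased, our procedures estimate the Bayes error
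of the annotators' label distribution.

The rates are worst-case, and tasks with few near-ties can be easier. Our
constants are large and have not been optimised. We make no claim that the
estimators beat the plug-in at the sizes of current datasets. Finally, the
confidence level is fixed. A median of repetitions raises it, but we have not
determined the optimal dependence on it.

\section{Conclusion}
\label{sec:conclusion}

We have determined the minimax error of estimating the Bayes error from votes
under equal, planned and sequential annotation. The three rates are different,
and none depends on the number of classes. The best strategy uses order
$\eps^{-2}\log(1/\eps)$ votes. This is one logarithmic factor fewer than
multilevel Monte Carlo, and the remaining factor is necessary.

\begin{thebibliography}{99}

\bibitem[Brassard et~al.(2002)]{brassard2002}
G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp.
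Quantum amplitude amplification and estimation.
\textit{Contemporary Mathematics}, 305, 2002.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low.
Testing composite hypotheses, Hermite polynomials and optimal estimation of a
nonsmooth functional. \textit{Annals of Statistics}, 39(2), 2011.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
R.~A. DeVore and G.~G. Lorentz.
\textit{Constructive Approximation}. Springer, 1993.

\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation.
\textit{Operations Research}, 56(3), 2008.

\bibitem[Giles and Goda(2019)]{giles2019}
M.~B. Giles and T.~Goda.
Decision-making under uncertainty: using MLMC for efficient estimation of
EVPPI. \textit{Statistics and Computing}, 29, 2019.

\bibitem[Ishida et~al.(2023)]{ishida2023}
T.~Ishida, I.~Yamane, N.~Charoenphakdee, G.~Niu and M.~Sugiyama.
Is the performance of my deep network too good to be true? A direct approach to
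estimating the Bayes error in binary classification. In \textit{ICLR}, 2023.

\bibitem[Jeong et~al.(2023)]{jeong2023}
M.~Jeong, M.~Cardone and A.~Dytso.
Demystifying the optimal performance of multi-class classification.
In \textit{NeurIPS}, 2023.

\bibitem[Jiao et~al.(2018)]{jiao2018}
J.~Jiao, Y.~Han and T.~Weissman.
Minimax estimation of the $L_1$ distance.
\textit{IEEE Transactions on Information Theory}, 64(10), 2018.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\textit{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Lee and Valiant(2021)]{lee2021}
J.~C.~H. Lee and P.~Valiant.
Uncertainty about uncertainty: optimal adaptive algorithms for estimating
mixtures of unknown coins. In \textit{SODA}, 2021.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
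\textit{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Pashayan et~al.(2015)]{pashayan2015}
H.~Pashayan, J.~J. Wallman and S.~D. Bartlett.
Estimating outcome probabilities of quantum circuits using quasiprobabilities.
\textit{Physical Review Letters}, 115, 2015.

\bibitem[Peterson et~al.(2019)]{peterson2019}
J.~C. Peterson, R.~M. Battleday, T.~L. Griffiths and O.~Russakovsky.
Human uncertainty makes classification more robust. In \textit{ICCV}, 2019.

\bibitem[Tian et~al.(2017)]{tian2017}
K.~Tian, W.~Kong and G.~Valiant.
Learning populations of parameters. In \textit{NeurIPS}, 2017.

\bibitem[Ushio et~al.(2026)]{ushio2026}
R.~Ushio, T.~Ishida and M.~Sugiyama.
Practical estimation of the optimal classification error with soft labels and
calibration. In \textit{ICLR}, 2026. arXiv:2505.20761.

\bibitem[van Apeldoorn(2021)]{vanapeldoorn2021}
J.~van Apeldoorn.
Quantum probability oracles and multidimensional amplitude estimation.
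In \textit{TQC}, 2021.

\bibitem[Vinayak et~al.(2019)]{vinayak2019}
R.~K. Vinayak, W.~Kong, G.~Valiant and S.~Kakade.
Maximum likelihood estimation for learning populations of parameters.
In \textit{ICML}, 2019.

\bibitem[Wald(1947)]{wald1947}
A.~Wald. \textit{Sequential Analysis}. Wiley, 1947.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lazy}}
\label{app:lazy}

\subsection*{Setup}

Fix $p$ until Step~6. We may suppose that all batches are drawn in advance,
independently of the random order, whether or not they are read. Define the
\textit{gap} of a class, the normalised gap of the leader, and the
\textit{error} of a batch by
\[
  g_k=\varphi(a)-\varphi(p_k),\qquad
  y_l=g_{k_l}/\delta_l,\qquad
  \xi=\max_k|\varphi(\hat p_k)-\varphi(p_k)|.
\]
Note that $y_0\le1$. The mean value theorem for $x^{4/3}$ gives
\begin{equation}
  0\le a-p_k\le\tfrac43a^{1/4}g_k .
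  \label{eq:gap}
\end{equation}
Call a class \textit{heavy} if $g_k\le\varphi(a)/2$. A heavy class has
$p_k\ge a/3$, so there are at most $3/a$ of them.

In every batch, $|\varphi(\hat a)-\varphi(a)|\le\xi$, so
$\varphi(\hat a)-\varphi(\hat p_k)$ is within $2\xi$ of $g_k$. Call a level-$l$
batch \textit{accurate} if $\xi<\delta_l/4$. Its shortlist $B$ then satisfies
\begin{equation}
  \{k:g_k\le\delta_l/2\}\subseteq B\subseteq\{k:g_k\le2\delta_l\}.
  \label{eq:sandwich}
\end{equation}

\subsection*{Step 1: A Deviation Bound}

We claim that, for a batch of $t$ votes and any $0<x\le1$ with $tx^2\ge1$,
\begin{equation}
  \Prob(\xi\ge x)\le C\exp\Bigl(-\frac{c\,tx^2}{\sqrt a+x^{2/3}}\Bigr).
  \label{eq:dev}
\end{equation}
In particular, this probability is at most $Ce^{-ctx^2}$.

Consider a set of classes with total probability $q$ and total frequency
$\hat q$. Chernoff's bound and the inequality
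$\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$ for Bernoulli laws give
$\Prob(|\sqrt{\hat q}-\sqrt q|\ge s)\le2e^{-ts^2}$. Put $w=\sqrt q+x^{2/3}$ and
$s=x/(3\sqrt w)$, so that $s\le x^{2/3}$. If $|\sqrt{\hat q}-\sqrt q|<s$, then
$|\varphi(\hat q)-\varphi(q)|<\frac32s\sqrt w=x/2$. Hence
\begin{equation}
  \Prob\bigl(|\varphi(\hat q)-\varphi(q)|\ge x/2\bigr)\le2e^{-tx^2/(9w)}.
  \label{eq:cell}
\end{equation}

Let $q_0=(x/2)^{4/3}$. Make each class with $p_k>q_0/2$ a cell of its own. Pack
the other classes greedily into cells of probability between $q_0/2$ and $q_0$,
with at most one lighter cell left over. A packed class can have error at least
$x$ only if $\varphi(\hat p_k)\ge x$. Its cell then has
$\varphi(\hat q)-\varphi(q)\ge x/2$. So $\xi\ge x$ implies the event in
\eqref{eq:cell} for some cell.

There are at most $2/q_0+1$ cells, so their values of $w$ satisfy
$\sum w^2\le C$. Each is at most $\bar w=\sqrt a+2x^{2/3}$. Since $tx^2\ge1$,
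\[
  e^{-tx^2/(9w)}\le e^{-tx^2/(18\bar w)}\,e^{-1/(18w)}
  \le Cw^2e^{-tx^2/(18\bar w)}.
\]
Summing over cells proves \eqref{eq:dev}. Taking $x=\delta_l/4$, we see that
batch $(l,i)$ is inaccurate with probability at most $Ce^{-c2^i}$.

\subsection*{Step 2: The Leader Seldom Changes}

Let $S$ be the number of levels $1\le l\le L$ with $k_l\ne k_{l-1}$. We show
that
\begin{equation}
  \E S\le C\log(2/a).
  \label{eq:switch}
\end{equation}

First we bound the probability that a given batch is both decisive and
inaccurate. If $i=h$, it is at most $CL^{-2}$ once $C_0$ is large. If $i<h$,
being decisive requires $\delta_l\le1/L$ and $\hat a\le1/L$. There are two
cases.
\begin{itemize}
  \item If $a\le4/L$, then \eqref{eq:dev} with $x=\delta_l/4$ bounds the
    probability of inaccuracy by $Ce^{-c\sqrt L}$.
  \item If $a>4/L$, then $\hat a\le1/L$ forces $\xi\ge L^{-3/4}$. The batch has
    at least $L^2$ votes, so this has probability at most $Ce^{-c\sqrt L}$.
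\end{itemize}
By a union bound, all decisive batches are accurate except with probability
$C/L$. Since $S\le L$, the exceptional event contributes at most $C$ to $\E S$.

Now condition on batches for which all decisive ones are accurate. At most
$C\log(2/a)$ levels have $\delta_l\ge\varphi(a)/4$, and we allow a change at
each of them. At every later level, let $B_l$ be the shortlist of the first
decisive batch available to the version in use. By \eqref{eq:sandwich} and
$2\delta_{l+1}=\delta_l/2$, these sets are decreasing and contain only heavy
classes.

A change at such a level installs the first element of $B_l$, and the displaced
leader lies outside $B_l$ and all later sets. The number of these changes is
therefore at most the number of distinct first elements. The order is
independent of the sets, so the first elements of $B_l$ and $B_{l+1}$ differ
with probability
\[
  1-\frac{|B_{l+1}|}{|B_l|}\le\log\frac{|B_l|}{|B_{l+1}|}.
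\]
The expected number of distinct first elements is thus at most $1+\log(3/a)$.
This proves \eqref{eq:switch}.

\subsection*{Step 3: The Leader is Seldom Far Behind}

We show that
\begin{equation}
  \sum_{l=0}^L\E\bigl[y_l^2\,\ind\{y_l>2\}\bigr]\le C .
  \label{eq:lag}
\end{equation}
Round each positive gap up to an integer power of $4$, and let $\mathcal Z$ be
the set of resulting values. The classes that are not heavy have gaps in
$(\varphi(a)/2,\varphi(a)]$ and contribute at most two values. So
$|\mathcal Z|\le5/a$.

Suppose that $y_l>2$ and that $g_{k_l}$ rounds to $z$. Then $r=z/\delta_l$ is a
power of $4$ with $r\ge4$ and $r\ge y_l$. The class $k_l$ is on the shortlist
of some batch $(l,i)$. For that batch $g_{k_l}\le\delta_l+2\xi$, and so
$\xi\ge g_{k_l}/4\ge z/16$.

Apply \eqref{eq:dev} with $x=z/16$. Here $tx^2=2^ir^2/16\ge1$, and
$x\le\varphi(a)$ gives $x^{2/3}\le\sqrt a$. For given $l$ and $z$, the event
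therefore has probability at most
\[
  \sum_{i\ge0}C\exp\bigl(-c\,2^ir^2/\sqrt a\bigr)\le Ca/r^4 ,
\]
where we used $e^{-v}\le2/v^2$. For fixed $z$, different levels give different
values of $r$. The sum in \eqref{eq:lag} is consequently at most
$(5/a)\sum_{r=4,16,\dots}Ca/r^2\le C$.

\subsection*{Step 4: Bias and Variance}

The expectations of the $D_l$ telescope to $\E[p_{k_L}]$. By \eqref{eq:gap}
and~\eqref{eq:lag},
\begin{equation}
  \Bigl|\,a-\sum_{l=0}^L\E D_l\Bigr|\le\tfrac43\delta_L\,\E y_L\le C4^{-L}.
  \label{eq:bias}
\end{equation}
For $l\ge1$, we have $D_l=0$ unless the leader changes. Given the leaders, if
it does change then the second moment of $D_l$ is at most
\[
  (p_{k_l}-p_{k_{l-1}})^2+2a\delta_l^2
  \le C\sqrt a\,\delta_l^2\,(1+y_l^2+y_{l-1}^2),
\]
again by \eqref{eq:gap}. Use $y^2\le4+y^2\ind\{y>2\}$ together with
\eqref{eq:switch} and~\eqref{eq:lag}. This gives
\begin{equation}
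  \sum_{l=0}^L16^l\,\E D_l^2\le1+C\sqrt a\,(\E S+1)\le C .
  \label{eq:var}
\end{equation}

\subsection*{Step 5: Cost on One Instance}

Let $16^l\kappa_l$ be the expected number of votes used at level $l$. In both
versions, level $l$ never uses more than $C16^l\log L$ votes. So
$\sum_l\kappa_l\le CL\log L$. We show that the sequential version has
$\sum_l\kappa_l\le CL$.

Suppose first that $a<1/(8L)$. At a level with $\delta_l\le1/(2L)$, batch
$(l,0)$ is decisive unless $\hat a>1/(2L)$. That would force
$\xi\ge L^{-3/4}/4$, which has probability at most $Ce^{-c\sqrt L}$ by
\eqref{eq:dev}. Hence $\kappa_l\le C$ at these levels. The other $O(\log L)$
levels contribute $O(\log^2L)$ in total.

Suppose next that $a\ge1/(8L)$. If $y_{l-1}\le1/8$, the leader has gap at most
$\delta_l/2$. By \eqref{eq:sandwich}, reading then stops no later than the
first accurate batch. The level-$l$ batches are independent of $k_{l-1}$, so
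the conditional expected cost, divided by $16^l$, is at most
$C+C\sum_{i\ge1}2^ie^{-c2^{i-1}}\le C$.

It remains to count the levels with $y_l>1/8$. While the leader is unchanged,
$y_l$ is multiplied by $4$ at each level. So at most $2(S+1)$ levels have
$y_l\in(1/8,2]$. By \eqref{eq:switch} and~\eqref{eq:lag}, the expected number
with $y_l>1/8$ is at most $C\log L$. Thus
$\sum_l\kappa_l\le CL+C\log^2L\le CL$.

\subsection*{Step 6: Average over Instances}

The bounds \eqref{eq:bias} and~\eqref{eq:var}, and those on $\sum_l\kappa_l$,
hold for every $p$ and hence on average under $G$. So $\hat R$ has bias at most
$C4^{-L}$. The averages $\bar D_l$ are independent, so its variance is at most
$\sum_l16^{l-L}\E D_l^2\le C16^{-L}$. Its expected number of votes is
\[
  \sum_{l=0}^L16^{L-l}\sum_{j\le l}16^j\,\E_G[\kappa_j]
  \le2\cdot16^L\sum_{j=0}^L\E_G[\kappa_j].
\]
In the planned version, the number of votes on each instance is deterministic.
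\qed

\section{Proof of Proposition~\ref{prop:test}}
\label{app:test}

\subsection*{Setup}

If $b+\Delta>1$, take $V=0$. Assume from now on that $b+\Delta\le1$. Let $M_k$
be the count of class $k$ in the Poisson part of the block. The $M_k$ are
independent, with laws $\mathrm{Poisson}(\lambda p_k)$. Let $Y_1,Y_2,\dots$ be
the other votes of the block.

\subsection*{Step 1: When an Ordinary Test Suffices}

Suppose that $\lambda\Delta^2\ge24\sqrt b$. Let $V$ indicate that
$\max_kM_k/\lambda>b+\Delta/2$. If $a\le b$, the fourth central moments of the
counts and the inequality $1/\lambda\le b$ give
\[
  \E V\le\frac{16}{\Delta^4}\sum_k
    \Bigl(\frac{3p_k^2}{\lambda^2}+\frac{p_k}{\lambda^3}\Bigr)
  \le\frac{64\,b}{(\lambda\Delta^2)^2}\le\frac13 .
\]
If $a\ge b+\Delta$, the count of the top class stochastically dominates
$\mathrm{Poisson}(\lambda(b+\Delta))$. Chebyshev's inequality then gives
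$1-\E V\le8b/(\lambda\Delta^2)\le1/3$.

In the remaining steps we may therefore assume that
\begin{equation}
  b^{-1/2}<\frac{24}{\lambda\Delta^2}.
  \label{eq:case}
\end{equation}

\subsection*{Step 2: An Unbiased Estimator for One Class}

Let $\psi$ be an even real trigonometric polynomial of degree $d$ with
$|\psi|\le1$. We construct a function $\hat\psi$ such that, for every $q\ge0$
and $M\sim\mathrm{Poisson}(\lambda q)$,
\begin{equation}
  \E\hat\psi(M)=\psi(\sqrt q),\qquad
  \E\hat\psi(M)^2\le2e^{2d^2/\lambda}.
  \label{eq:oneclass}
\end{equation}

Since $\psi$ is even, $F(q)=\psi(\sqrt q)=\sum_j\alpha_jq^j$ is entire. The
cosine series shows that $\sum_j|\alpha_j|s^j\le C_\psi e^{d\sqrt s}$ for
$s\ge0$, with $C_\psi$ depending only on $\psi$. This justifies the exchanges
of sums and expectations below. Put
\[
  \hat\psi(M)=\sum_j\alpha_j\,(M)_j/\lambda^j,
\]
where $(M)_j$ is the falling factorial. Its mean is $F(q)$.

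Let $\zeta$ be a complex Gaussian variable, circularly symmetric with
$\E|\zeta|^2=1$, and let $\mu=\lambda q$. Then
\[
  \E\bigl[(M)_i(M)_j\bigr]
  =\sum_s s!\binom is\binom js\mu^{i+j-s}
  =\E\bigl[(\mu+\sqrt\mu\,\zeta)^i(\mu+\sqrt\mu\,\bar\zeta)^j\bigr].
\]
Hence $\E\hat\psi(M)^2=\E|\psi(z)|^2$, where $z$ is a square root of
$q+\sqrt{q/\lambda}\,\zeta$ with non-negative real part. The case $q=0$ is
immediate. For $q>0$,
\[
  |\Imag z|\le|z-\sqrt q|=\frac{|z^2-q|}{|z+\sqrt q|}
  \le\frac{|\zeta|}{\sqrt\lambda}.
\]
By (F2), $|\psi(z)|^2\le e^{2d|\zeta|/\sqrt\lambda}\le
e^{2d^2/\lambda+|\zeta|^2/2}$. Since $\E e^{|\zeta|^2/2}=2$, this proves
\eqref{eq:oneclass}.

\subsection*{Step 3: Two Step Polynomials}

Let $0\le u<v\le\pi$ and $0<\eta\le1/10$. There is an even trigonometric
polynomial of degree at most $C\log(1/\eta)/(v-u)$, with values in $[0,1]$,
that is at most $\eta$ on $[0,u]$ and at least $1-\eta$ on $[v,\pi]$. To obtain
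it, use (F1) to approximate within $1/6$ the even ramp that rises from $1/6$ at
$u$ to $5/6$ at $v$. Then compose with the polynomial
$x\mapsto\Prob(\mathrm{Bin}(s,x)>s/2)$, for $s=\lceil C\log(1/\eta)\rceil$.

Let $\psi$ be this polynomial for $u=\sqrt b$, $v=\sqrt{b+\Delta}$ and
$\eta=b/40$. Since $v-u\ge\Delta/(3\sqrt b)$, its degree satisfies
\[
  d\le C\sqrt b\,\log(40/b)/\Delta .
\]

Next take $u=2\arcsin(\sqrt b/2)$, $v=2\arcsin\sqrt b$ and $\eta=1/10$, so that
$v-u\ge\sqrt b$. Substitute $z=\sin^2(x/2)$ for the angle $x$. We obtain an
algebraic polynomial $\Phi(z)=\sum_{j=0}^r\beta_jz^j$, with $r\le C/\sqrt b$,
that maps $[0,1]$ into $[0,1]$. It is at most $1/10$ on $[0,b/4]$ and at least
$9/10$ on $[b,1]$. If $|z|=1$ then $|\Imag x|\le2$, so (F2) and Cauchy's
estimate give $\sum_j|\beta_j|\le(r+1)e^{2r}\le e^{3r}$.

\subsection*{Step 4: The Test}

Since $r\le C\sqrt\lambda\le C_1\lambda$, the block contains
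$Y_1,\dots,Y_r$. Define
\[
  V=\sum_{j=0}^r\beta_j\prod_{k\in\{Y_1,\dots,Y_j\}}\hat\psi(M_k),
\]
where each \textit{distinct} class appears once in the product.

To compute the mean, let $I_k$ be independent Bernoulli variables with means
$\psi(\sqrt{p_k})$, and put $Z=\sum_kp_kI_k\in[0,1]$. Since $I_k^2=I_k$,
\[
  \E Z^j=\E\bigl[I_{Y_1}\cdots I_{Y_j}\bigr]
  =\E\prod_{k\in\{Y_1,\dots,Y_j\}}\psi(\sqrt{p_k}).
\]
By \eqref{eq:oneclass} and the independence of the counts,
$\E V=\E\Phi(Z)\in[0,1]$.

If $a\le b$, then $\E Z\le b/40$. So $\Prob(Z>b/4)\le1/10$ and $\E V\le1/5$. If
$a\ge b+\Delta$, the top class has $I_k=1$ with probability at least $39/40$,
and then $Z\ge b$. So $\E V\ge\frac9{10}\cdot\frac{39}{40}>\frac23$.

Finally, given the $Y_j$, each product has at most $r$ independent factors. The
triangle inequality in $L^2$ and \eqref{eq:oneclass} give
$\E V^2\le e^{6r}(2e^{2d^2/\lambda})^r$. Therefore
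\[
  \log\E V^2\le\frac{C}{\sqrt b}
    +\frac{C\sqrt b\,\log^2(40/b)}{\lambda\Delta^2}
  \le\frac{C}{\lambda\Delta^2},
\]
by \eqref{eq:case} and the boundedness of $\sqrt b\log^2(40/b)$ on $(0,1]$.
\qed

\section{Proof of Proposition~\ref{prop:search}}
\label{app:search}

\subsection*{Setup}

Choose $c_1\le1$ so small that
$(C_1+1)\sum_{j\ge0}\nu_j\lambda_j\le m/8$. We require $c_0\le c_1/4$ and will
reduce $c_0$ once more in Step~3. Then
$\lambda_j\Delta_j=\sqrt{\lambda_0/\Lambda}\ge2$ and
$\Delta_J\le\frac32\sqrt{\Lambda/\lambda_0}\le1$. In particular
$\lambda_j\ge1$ for $j\le J$. All intervals have $u\ge0$, so
Proposition~\ref{prop:test} applies at every node.

The pilot estimate satisfies
$\E(\hat a-a)^2\le\sum_kp_k/\lfloor m/2\rfloor\le3/m$. In Steps~1 and~2 we
suppose that the supply of votes is unlimited, so that $T'$ is always defined.

\subsection*{Step 1: Accuracy of the Ideal Search}

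The initial interval contains every non-negative number within $\Delta_J$ of
$\hat a$. Its distance from $a$ is therefore at most $(\hat a-a)^2/\Delta_J$.
The mean of this bound is at most $3/(\lambda_0\Lambda\Delta_0)=3\Delta_0$.

At stage $j$, the distance from $a$ to the interval can increase in only two
ways. Either $a<u+\Delta_j$ and most coins show heads, or $a>u+2\Delta_j$ and
most show tails. By Proposition~\ref{prop:test} and Hoeffding's inequality,
this has conditional probability at most $e^{-\nu_j/18}\le2^{-j}$. The increase
is at most $\Delta_j$. The final interval has length $2\Delta_0$, so the ideal
output has expected distance from $a$ at most
\[
  3\Delta_0+\sum_{j\ge0}2^{-j}\Delta_j+2\Delta_0=9\Delta_0 .
\]

\subsection*{Step 2: The Signed Weights}

Condition on $\hat a$. The labels along a path use independent blocks. The mean
weight of a leaf is thus the probability that the ideal search reaches it.
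Step~1 gives
\begin{equation}
  |\E T'-a|\le9\Delta_0\le C/\sqrt{m\Lambda}.
  \label{eq:ideal}
\end{equation}

The two labels at each node add to one, so the weights of the leaves always add
to one. Hence $T'-\hat a$ is the weighted sum of the differences between the
outputs and $\hat a$. Each difference is at most $3\Delta_J$ in absolute value.

At stage $j$ we have $1/(\lambda_j\Delta_j^2)=(2/3)^j\Lambda$. So each label
has $L^2$ norm at most $\exp(C+C(2/3)^j\Lambda)$. These norms multiply along a
path, and there are $2^{\nu_0+\dots+\nu_J}$ leaves. It follows that
\begin{equation}
  \|T'-\hat a\|_2
  \le3\Delta_J\exp\Bigl(C\sum_{j=0}^J\nu_j\bigl(1+(2/3)^j\Lambda\bigr)\Bigr)
  \le\frac{e^{C_2\Lambda}}{\sqrt m}.
  \label{eq:weights}
\end{equation}
The last step uses $\sum_{j\le J}\nu_j\le C(1+\log\Lambda)^2\le C\Lambda$. The
constant $C_2$ does not depend on $c_0$.

\subsection*{Step 3: Keeping to the Budget}

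The fixed parts of the blocks contain at most $m/8$ votes. The Poisson parts
contain a Poisson number of votes with mean at most $m/8$. By Chernoff's bound,
the total exceeds $m/2$ with probability at most $e^{-m/8}$. Take
$c_0\le1/(32C_2)$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
\[
  |\E T-\E T'|\le e^{C_2\Lambda-m/16}\le e^{-m/32}\le C/\sqrt{m\Lambda}.
\]
With \eqref{eq:ideal}, this proves the bias bound. Also
$|T-\hat a|\le|T'-\hat a|$, so \eqref{eq:weights} and the pilot bound give
$\E(T-a)^2\le e^{C\Lambda}/m$. The block sizes can be drawn before any vote is
read, so $T$ uses at most $m$ votes. \qed

\section{Proof of Proposition~\ref{prop:lower_seq}}
\label{app:lower_seq}

\subsection*{Setup}

Let $L\ge2$, let $\theta_l=2^{-l}$ for $1\le l\le L$, and let
$0<\gamma\le\theta_L/2$. The law $G_0$ gives mass $1/(2L)$ to each pair
$\{\pm\theta_l\}$. The law $G_1$ gives that pair mass
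$(1+\gamma/\theta_l)/(2L)$. In both laws the two signs are equally likely, and
all remaining mass is at $0$. The mass at $0$ is $1/2$ under $G_0$ and at least
$1/4$ under $G_1$. Thus
\[
  G_1\ge G_0/2,\qquad R(G_0)-R(G_1)=\gamma/4 .
\]

Let $Q$ be the law of a sequence of fair votes, and let $W_t$ be the sum of the
first $t$ votes. The likelihood ratio of the pair $\pm\theta_l$ against $Q$ is
the $Q$-martingale
\[
  \ell_l(t)=(1-\theta_l^2)^{t/2}\cosh(W_t\artanh\theta_l).
\]
The likelihood ratios $f_0,f_1$ of $G_0,G_1$ against $Q$ satisfy
\[
  f_0=\frac{L+\sum_l\ell_l}{2L}\ge\frac12,\qquad
  f_1-f_0=\frac{\gamma}{2L}\sum_l\frac{\ell_l-1}{\theta_l},\qquad
  f_1\ge\frac{f_0}2 .
\]
For a bounded stopping time $\tau$, let $\mathrm{KL}_\tau$ be the
Kullback--Leibler divergence $\E_Q[f_0\log(f_0/f_1)]$ evaluated at $\tau$.
Bounding it by the $\chi^2$ divergence gives
\begin{equation}
  \mathrm{KL}_\tau\le2\,\E_Q\frac{(f_1-f_0)^2}{f_0}
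  =\frac{\gamma^2}{L}\,\E_QU_\tau,
  \qquad
  U=\frac{\bigl(\sum_l(\ell_l-1)/\theta_l\bigr)^2}{L+\sum_l\ell_l}.
  \label{eq:kl}
\end{equation}

\subsection*{Step 1: Split the Scales}

Given $\rho\ge0$, call $l$ \textit{fine} if $\theta_l\rho\le1$ and
\textit{coarse} otherwise. The geometric series gives
$\sum_{\text{coarse}}1/\theta_l\le2\rho$. The Cauchy--Schwarz inequality gives
\[
  \Bigl(\sum_{\text{coarse}}\frac{\ell_l}{\theta_l}\Bigr)^2
  \le\Bigl(\sum_l\ell_l\Bigr)\sum_{\text{coarse}}\frac{\ell_l}{\theta_l^2}.
\]
Therefore, on every path,
\begin{equation}
  U\le\frac3L\Bigl(\sum_{\text{fine}}\frac{|\ell_l-1|}{\theta_l}\Bigr)^2
    +\frac{12\rho^2}{L}
    +3\sum_{\text{coarse}}\frac{\ell_l}{\theta_l^2}.
  \label{eq:split}
\end{equation}

\subsection*{Step 2: An Arbitrary Stopping Time}

We show that
\begin{equation}
  \E_QU_\tau\le C\,\E_Q\tau .
  \label{eq:stop}
\end{equation}
Let $\rho_t=\max(\sqrt t,\max_{s\le t}|W_s|)$, and use \eqref{eq:split} at time
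$\tau$ with $\rho=\rho_\tau$. Since $\artanh\theta_l\le2\theta_l$, a fine scale
satisfies
\[
  1-\theta_l^2\rho^2\le\ell_l(\tau)\le\cosh(2\theta_l\rho)
  \le1+3\theta_l^2\rho^2 .
\]
So the sum over fine scales is at most $6\rho$, and the first two terms of
\eqref{eq:split} are at most $C\rho^2$.

Let $\sigma_l$ be the first time at which $\rho_t>1/\theta_l$. The scale $l$ is
coarse exactly when $\sigma_l\le\tau$. We have
$|W_{\sigma_l}|\le1/\theta_l+1$, and hence $\ell_l(\sigma_l)\le\cosh3$. By
optional stopping,
\[
  \E_Q\bigl[\ell_l(\tau)\ind\{\sigma_l\le\tau\}\bigr]
  =\E_Q\bigl[\ell_l(\sigma_l)\ind\{\sigma_l\le\tau\}\bigr]
  \le\cosh(3)\,Q(\rho_\tau>1/\theta_l).
\]
Since $\sum_l\theta_l^{-2}\ind\{\rho_\tau>1/\theta_l\}\le2\rho_\tau^2$, the
last term of \eqref{eq:split} has mean at most $C\,\E_Q\rho_\tau^2$. Doob's
inequality gives $\E_Q\rho_\tau^2\le\E_Q\tau+4\,\E_QW_\tau^2=5\,\E_Q\tau$. This
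proves \eqref{eq:stop}.

\subsection*{Step 3: A Fixed Number of Votes}

For a deterministic $t\ge1$ we show the stronger bound
\begin{equation}
  \E_QU_t\le Ct/\log L .
  \label{eq:fixed}
\end{equation}
Use \eqref{eq:split} with $\rho^2=2t/\log L$. Since $\E_Q\ell_l=1$, its last
two terms have mean at most $C\rho^2$. For the first term, note that
\[
  \E_Q\ell_l^2=\tfrac12\bigl[(1+\theta_l^2)^t+(1-\theta_l^2)^t\bigr]
  \le\cosh(t\theta_l^2).
\]
A fine scale has $t\theta_l^2\le\frac12\log L$. Using $\cosh v-1\le v^2e^v$, we
get $\E_Q(\ell_l-1)^2\le t^2\theta_l^4\sqrt L$. The sum over fine scales
therefore has $L^2$ norm at most $2tL^{1/4}/\rho$. The first term thus has mean
at most $6t\log L/\sqrt L\le Ct/\log L$. This proves \eqref{eq:fixed}.

\subsection*{Step 4: The Whole Experiment}

We reduce the experiment to single instances, as \citet{lee2021} do for their
problem. At most $N$ instances receive a vote. Give each its own independent
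infinite sequence of votes, and let $\tau_i$ be the number that the procedure
reads from sequence $i$. Then $\sum_i\tau_i\le N$.

Given the procedure's random seed, its choices are functions of the votes
already read. The likelihood ratio of the observations between $G_0$ and $G_1$
is therefore the product over $i$ of $f_0/f_1$, evaluated on sequence $i$ at
time $\tau_i$.

Condition on the seed and on all sequences except the $i$th. Whether the
procedure ever requests vote $t+1$ of sequence $i$ is now determined by the
first $t$ votes of that sequence. So $\tau_i$ is a bounded stopping time. Under
$G_0$, the conditional mean of the $i$th log-likelihood ratio is
$\mathrm{KL}_{\tau_i}$. Also $\E_Q\tau_i\le2\,\E_{G_0}\tau_i$ conditionally,
because $f_0\ge1/2$.

Take expectations and sum over $i$. By \eqref{eq:kl} and~\eqref{eq:stop}, the
divergence of the whole experiment is at most $C\gamma^2N/L$. In a planned
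design each $\tau_i$ is fixed by the seed, and \eqref{eq:fixed} improves this
to $C\gamma^2N/(L\log L)$.

Finally, take $L=\lfloor\frac14\log_2N\rfloor$. Take $\gamma=c\sqrt{L/N}$ for
the sequential design and $\gamma=c\sqrt{L\log L/N}$ for the planned design.
For large $N$, both satisfy $\gamma\le N^{-1/4}/2\le\theta_L/2$. For small $c$
the divergence is at most $1/8$. Pinsker's inequality then bounds the total
variation distance by $1/4$. \qed

\section{Proof of Proposition~\ref{prop:lower_eq}}
\label{app:lower_eq}

\subsection*{Step 1: The Parametric Term}

Let $\theta\in\{0,1\}$, with $\Prob(\theta=1)$ equal to $1/2$ under $G_0$ and
to $1/2+c/\sqrt n$ under $G_1$. For small $c$, the divergence between the two
experiments is at most $1/8$ even if all $n$ values of $\theta$ are revealed.
So the laws are indistinguishable. Their Bayes errors differ by $c/(2\sqrt n)$.

\subsection*{Step 2: The Other Two Terms}

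Let $D=\min(m,\lceil\log_24n\rceil)$ and $w=\sqrt{D/(4em)}\le1$. Let $G_0,G_1$
be the measures of (F3), rescaled to $[-w,w]$. Their Bayes errors differ by at
least
\[
  \frac{cw}{D}\ge\frac{c}{\sqrt{mD}}
  \ge c\max\Bigl\{\frac1m,\ \frac1{\sqrt{m\log2n}}\Bigr\}.
\]

Given $\theta$, the votes $v\in\{\pm1\}^m$ have density
$\prod_i(1+\theta v_i)=\sum_A\theta^{|A|}\prod_{i\in A}v_i$ with respect to
fair votes, where $A$ ranges over the subsets of $\{1,\dots,m\}$. The products
$\prod_{i\in A}v_i$ are orthonormal. The two mixture densities therefore
satisfy
\[
  \|f_0-f_1\|_2^2
  =\sum_{j=D+1}^m\binom mj\bigl(\E_{G_0}\theta^j-\E_{G_1}\theta^j\bigr)^2
  \le4\sum_{j>D}\Bigl(\frac{emw^2}{j}\Bigr)^j\le\frac43\,4^{-D}.
\]
If $D=m$, the first sum is empty and the two laws of the votes coincide.
Otherwise their total variation distance is at most $2^{-D}\le1/(4n)$. Over $n$
independent instances it is at most $1/4$. Choosing the better of the pairs in
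Steps~1 and~2 completes the proof. \qed

\end{document}
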